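# Uniqueness and Stable Recovery in Fourier Compressed Sensing When Every Frequency Is Perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract**—A miscalibrated Fourier sensor measures the transform of a real signal of length $N$ at frequencies $u_i+\delta_i$, $1\le i\le M$, where only the $u_i$ are known. When each measurement has its own perturbation, uniqueness has so far been obtained only for a linearized model with $M=N$. We treat the exact model in the compressive regime. For random perturbations, $M=s+1$ measurements determine every $s$-sparse signal outside an explicit exceptional class, up to finitely many trivial ambiguities that mild conditions remove. The count $s+1$ is sharp. For adversarial perturbations of up to a constant fraction of the grid spacing, $O(s\log N)$ random frequencies suffice for a random sparse signal with $s\le N^{1-\gamma}$. The global optimum of the perturbed square-root LASSO is then exact without noise and stable with it. A subgradient-type algorithm attains the same error bound in polynomially many iterations. The order $s\log N$ is optimal even for a calibrated sensor.

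## I. Introduction

Compressed sensing recovers an $s$-sparse signal of length $N$ from $O(s\log N)$ random samples of its Fourier transform [2], provided the sampled frequencies are known. In magnetic resonance imaging and tomography, gradient delays and geometric errors move them by unknown amounts. The signal and the frequency errors must then be estimated together.

### A. Relation to Previous Work

This problem was formulated by Malhotra, Pandotra, Rajwade and Gurumoorthy [1]. Their results for the exact model require many measurements to share one perturbation. Their main theorem [1, Theorem 1] allows $M$ separate perturbations. However, it replaces the model by a first-order Taylor expansion, and it needs $M=N$, symmetric frequencies and noiseless data. They leave open the nonlinear model, the case $M<N$, and error bounds for the global optimum of their objective. We know of no later solution to these questions.

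Treating the perturbation as noise gives an error proportional to its size [3]. The guarantees in [4] concern perturbed columns, and those in [5] concern off-grid locations that are known. A real bandlimited function is not determined by any number of samples at unknown locations [6], and [7] restores uniqueness by tying the locations to a few parameters. Our samples are complex, so they are points of a plane curve. Two such curves share $O(N^2)$ points unless their equations have a common factor [8], but that count is far from compressive.

Several of our tools are borrowed. Lemma 1 adapts to real signals the dichotomy of Hong and Schicho for trigonometric curves [9]. The dimension count is of the kind used in phase retrieval [10]. Removing an unknown real scalar by taking a normal component appears in phase-only sensing [11]. The step sizes follow Goffin [12] and their nonconvex use in [13]. We also use Bourgain's $\Lambda(q)$ theorem [14], Talagrand's comparison inequality [15], an inexact dual certificate as in [2], and Maurey's empirical method as in [16].

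**Contributions:** We answer the three questions above.

1. In the exact model, $s+1$ measurements give uniqueness, in any sparsity basis (Theorem 1). The count is sharp, and without a sparsity prior our exceptional class is exactly the set of unidentifiable signals (Theorem 2).
2. The same count suffices in the linearized model at generic frequencies (Theorem 3).
3. For random sparse signals, $O(s\log N)$ measurements give stable recovery under worst-case perturbations and noise, both for the global optimum and for an explicit algorithm (Theorem 4).

### B. Organization of the Paper

Section II fixes the model and Section III describes the algorithm. Section IV states and proves the results. Section V discusses their limits.

## II. Problem Definition

Let $N=2n+1\ge5$, and index signals by $l=-n,\dots,n$. Put $\iota=\sqrt{-1}$, $e_l(u)=\exp(-2\pi\iota lu/N)$ and $\hat h=\sum_lh_le_l$. The measurements of $x\in\mathbb R^N$ are

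$$y_i=\hat x(u_i+\delta_i)+\eta_i,\qquad |\delta_i|\le r,\quad 1\le i\le M. \tag{1}$$

Let $F(\delta)$ have entries $e_l(u_i+\delta_i)$, and let $F=F(0)$. Up to normalization, the objective of [1] is

$$J(z,\tilde\delta)=\frac{\|z\|_1}{\sqrt s}+\frac{\lambda}{\sqrt M}\|y-F(\tilde\delta)z\|_2,\qquad z\in\mathbb R^N,\ \tilde\delta\in[-r,r]^M. \tag{2}$$

For uniqueness we take $\eta=0$ and a semialgebraic signal model $\mathcal X\subset\mathbb R^N$ of dimension at most $s$. The signals that are $s$-sparse in a given basis form such a model. A *solution* is a pair $(z,\tilde\delta)\in\mathcal X\times[-r,r]^M$ with $F(\tilde\delta)z=y$.

Write $\deg x=\max\{|l|:x_l\ne0\}$. We call $x$ *folded* if it is even, or if $\hat x=f(\hat o)$ for a real polynomial $f$ and an odd signal $o$. A nonzero folded signal satisfies $|x_l|=|x_{-l}|$ at $l=\deg x$. So a signal is unfolded whenever these two entries differ in magnitude.

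Let $L_x(\zeta)=\sum_lx_l\zeta^l$. For unfolded $x$, let $d$ be the greatest common divisor of its support, and write $L_x(\zeta)=L_0(\zeta^d)$. A *rescaling* of $x$ is a signal $z$ with $L_z(\zeta)=L_0(\pm\zeta^k)$ for an integer $k\ne0$. There are finitely many rescalings, and their transforms all trace the same curve.

## III. Recovery Algorithm

Let $I_i=[u_i-r,u_i+r]$, with $r\le1/4$. A candidate $z$ fits the $i$th measurement when the arc $\hat z(I_i)$ passes through $y_i$. Define

$$J_1(z)=\frac{\|z\|_1}{\sqrt s}+\frac\lambda M\sum_i\operatorname{dist}\big(y_i,\hat z(I_i)\big). \tag{3}$$

By Cauchy–Schwarz, $J_1(z)\le J(z,\tilde\delta)$ for every $\tilde\delta$.

The algorithm pulls each arc towards its measurement. A strongly bent arc can suggest a wrong direction, so it is first replaced by a disc containing it. We write $\operatorname{sgn}\zeta=\zeta/|\zeta|$, with $\operatorname{sgn}0=0$.

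**Algorithm 1** (parameters $\lambda,\beta,K,k_0$). Set $z_0=0$. For $k=0,\dots,k_0-1$, with $z=z_k$:

1. For each $i$, let $m_i=\max_{I_i}|\hat z''|$. If $|\hat z'(u_i)|>\sqrt r\,m_i$, let $\mathcal A_i=\hat z(I_i)$. Otherwise let $\mathcal A_i$ be the closed disc with centre $\hat z(u_i)$ and radius $rm_i$.
2. Let $y_i^*$ be a point of $\mathcal A_i$ nearest to $y_i$, and let $\nu_i=\operatorname{sgn}(y_i^*-y_i)$.
3. Put $g=\operatorname{sgn}(z)/\sqrt s+(\lambda/M)\operatorname{Re}(F^{\mathsf H}\nu)$ and $z_{k+1}=z_k-\frac{K\beta}{1+\lambda}(1-\beta^2)^{k/2}g$.

Return the iterate with the smallest value of $J_1$.

An iteration takes $O(MN)$ arithmetic operations and $O(M)$ searches over an interval, similar to the searches in [1]. Each search reduces to finding the roots of a polynomial of degree $O(N)$. We treat the searches as exact.

## IV. Theoretical Results

We establish (A) uniqueness in the exact model, (B) the necessity of its assumptions, (C) uniqueness in the linearized model, and (D) recovery bounds. Part (E) proves the probabilistic lemma used in (D).

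### A. Uniqueness of Solution

**Theorem 1.** *Let $x\in\mathcal X$ be unfolded and let $M\ge s+1$. Let the base frequencies be arbitrary, and let $\delta$ have a density on $[-r,r]^M$. With probability one, in every solution $(z,\tilde\delta)$ the signal $z$ is a rescaling of $x$. Moreover, $(x,\delta)$ is almost surely the only solution under either of these conditions:*

*(a) $d=1$, $\deg x>n/2$, and some $u_i$ is at distance greater than $r$ from $\frac N4\mathbb Z$;*

*(b) $r\le1/6$, and the base frequencies include all powers $1,2,4,\dots$ not exceeding $n$.*

The proof uses only that $u+\delta$ has a density. It therefore also covers shared or deterministic perturbations, if $u$ has a density and is independent of $\delta$.

**Lemma 1.** *Let $x$ be unfolded, and let $\mathbb T$ be the unit circle.*

*(i) For all but finitely many $\omega\in\mathbb T$, the value $L_0(\omega)$ is taken at no other point of $\mathbb T$.*

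*(ii) If $z\in\mathbb R^N$ and $L_x(\mathbb T)\cap L_z(\mathbb T)$ is infinite, then $z$ is a rescaling of $x$.*

*Proof:* Let $\Pi_x(\zeta)=(L_x(\zeta),L_x(1/\zeta))$, which equals $(L_x,\overline{L_x})$ on $\mathbb T$. Define $\Pi_0$ and $\Pi_z$ likewise. The poles of $\Pi_x$ are exactly $0$ and $\infty$.

By Lüroth's theorem, the two coordinates of $\Pi_x$ generate a field $\mathbb C(V)$ with $V$ rational. Thus $\Pi_x=(f_1,f_2)\circ V$ with $f_1,f_2$ rational. The pole set $\Sigma$ of $(f_1,f_2)$ satisfies $V^{-1}(\Sigma)=\{0,\infty\}$, so it has one or two points.

Suppose it has one. After a Möbius change, $\Sigma=\{\infty\}$. Then $f_1$ is a polynomial, and $V$ is a Laurent polynomial with poles at both $0$ and $\infty$. Normalize $V$ to have constant term $0$ and top coefficient $1$.

The field is invariant under conjugation of coefficients and under $\zeta\mapsto1/\zeta$. Each operation sends $V$ to a generator with the same poles and no constant term, which must be a scalar multiple of $V$. Hence $V$ has real coefficients and $V(1/\zeta)=\pm V(\zeta)$. Since $L_x=f_1(V)$, the polynomial $f_1$ is real too. For either sign $x$ is folded, a contradiction.

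So $\Sigma$ has two points. Moving them to $0$ and $\infty$ makes $V$ a monomial, and the field is then $\mathbb C(\zeta^d)$. Consequently there is a rational function $\Theta$ of two variables with $\Theta(\Pi_0(\omega))=\omega$. Its denominator vanishes at $\Pi_0(\omega)$ for only finitely many $\omega$. This proves (i).

In (ii), there are infinitely many common values $\Pi_z(\zeta)=\Pi_0(\omega)$, with $\zeta,\omega\in\mathbb T$, at which that denominator is nonzero. So $U=\Theta\circ\Pi_z$ is a nonconstant rational function, and $\Pi_z=\Pi_0\circ U$ identically. Comparing poles gives $U=c\zeta^k$ with $k\ne0$, and the common values give $|c|=1$. As $z$ is real, $c^l$ is real for every exponent $l$ of $L_0$. These exponents have greatest common divisor $1$, so $c=\pm1$. ∎

*Proof of Theorem 1:* Consider the tuples $(z,\zeta_1,\dots,\zeta_M)\in\mathcal X\times\mathbb T^M$ such that $z$ is not a rescaling of $x$ and $L_x(\zeta_i)\in L_z(\mathbb T)$ for all $i$. They form a semialgebraic set. By Lemma 1(ii), its fibre over each $z$ is finite.

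The dimension of a semialgebraic set is at most that of its base plus the largest dimension of a fibre, and projection does not increase dimension [17]. So the projection of this set to $\mathbb T^M$ has dimension at most $s<M$. The point with coordinates $\zeta_i=e_1(u_i+\delta_i)$ almost surely avoids it. This proves the first claim.

Now take a solution with $L_z(\zeta)=L_0((-1)^j\zeta^k)$, $j\in\{0,1\}$. By Lemma 1(i), almost surely

$$d(u_i+\delta_i)-k(u_i+\tilde\delta_i)\in jN/2+N\mathbb Z\quad\text{for all }i.$$

With $\vartheta=(d-k)/N$, this gives

$$\operatorname{dist}(\vartheta u_i,\ j/2+\mathbb Z)\le(d+|k|)r/N. \tag{4}$$

Under (a), the bound $\deg z\le n$ forces $k=\pm1$. If $k=-1$, then (4) puts every $u_i$ within $r$ of $\frac N4\mathbb Z$, which is excluded. If $k=j=1$, then $r\ge N/4$, whereas (a) implies $r<N/8$.

Under (b), the right side of (4) is less than $1/6$, because $d,|k|\le n$. The inequalities for $u_i=1$ and $u_i=2$ are then incompatible with $j=1$. For $j=0$, repeated doubling gives $2^m\operatorname{dist}(\vartheta,\mathbb Z)<1/6$, where $2^m>N/4$ is the largest listed power. So $\operatorname{dist}(\vartheta,\mathbb Z)<1/N$, which forces $k=d$.

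In both cases $z=x$ and $d(\delta_i-\tilde\delta_i)\in N\mathbb Z$. Since $2dr<N$, we get $\tilde\delta=\delta$. ∎

### B. Necessity of the Assumptions

**Theorem 2.** *Fix any base frequencies and any $r>0$, and let $\delta$ have a density on $[-r,r]^M$.*

*(a) Let $2\le s<N$, $M\le s$ and $\varepsilon>0$. There is an unfolded $s$-sparse $x$ such that, with probability at least $1-\varepsilon$, some $s$-sparse solution is not a rescaling of $x$.*

*(b) If $x$ is folded and $\mathcal X=\mathbb R^N$, then for every $M$ there are almost surely infinitely many solutions.*

*Proof:* (a) By adding measurements we may assume $M=s$. Choose $x^0$ with a support $S_0$ of size $s-1$, with $x^0_n=1$ and $\sum_{l\ne n}|x_l^0|<1/2$. Choose distinct indices $j,k\notin S_0$. The function $E(\zeta)=\sum_llx^0_l\zeta^l$ satisfies $|E(\zeta)|\ge n|\zeta|^n/2$ for $|\zeta|\ge1$.

The functions $\operatorname{Re}(\zeta^l/E(\zeta))$, $|l|\le n$, are linearly independent on $\mathbb T$. Indeed, $L_h/E$ is holomorphic on $|\zeta|\ge1$, including at infinity. If its real part vanishes on $\mathbb T$, it is an imaginary constant. It is real at $\zeta=1$, so $h=0$.

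Consider the map $(z,\tilde\delta)\mapsto F(\tilde\delta)z$ from $\mathbb R^{S_0\cup\{k\}}\times\mathbb R^s$ to $\mathbb C^s$. With $\zeta_i=e_1(u_i+\delta_i)$, its derivative at $(x^0,\delta)$ is

$$(h,\tau)\mapsto\Big(L_h(\zeta_i)-\frac{2\pi\iota}{N}E(\zeta_i)\tau_i\Big)_i .$$

This is invertible exactly when $\det[\operatorname{Re}(\zeta_i^l/E(\zeta_i))]_{i\le s,\ l\in S_0\cup\{k\}}\ne0$. By linear independence and analyticity, that holds for almost every $\delta$.

Obtain $x$ from $x^0$ by setting its $j$th entry to a small $t>0$. It is unfolded because $|x_n|\ne|x_{-n}|$. By the inverse function theorem, with probability tending to one as $t\to0$, its data also come from a pair near $(x^0,\delta)$ whose signal is supported in $S_0\cup\{k\}$. Both signals have their unique largest entry at $n$. A rescaling with this property has the same support as $x$, but the second signal vanishes at $j$.

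(b) If $\hat x$ is constant, every $\tilde\delta$ gives a solution. Otherwise $\hat x=f(\hat o)$ with $f$ real and $o$ even or odd. The function $\hat o$ is nonconstant and takes values in a line through the origin. Almost surely $|\delta_i|<r$ and $\hat o'(u_i+\delta_i)\ne0$ for all $i$. For $t$ near $1$ we can therefore solve $t\hat o(u_i+\tilde\delta_i)=\hat o(u_i+\delta_i)$. The real signals with transforms $f(t\hat o)$ are distinct, and all give solutions. ∎

### C. The Linearized Model

Theorem 1 of [1] concerns the data $y_i=\hat x(u_i)+\delta_i\hat x'(u_i)$. The same dimension count makes this model compressive.

**Theorem 3.** *Let $x\in\mathcal X$, and suppose that $(x_l)_{l\ne0}$ is neither even nor odd. If $M\ge s+1$ and $(u,\delta)$ has a joint density, then the linearized data almost surely determine $(x,\delta)$ within $\mathcal X\times\mathbb R^M$.*

*Proof:* The curve $\hat x$ is symmetric under conjugation. If it lay on a line, that line would be the real axis or a vertical line, and the hypothesis excludes both. Hence $\operatorname{Im}(\overline{\hat x'}\hat x'')\not\equiv0$.

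Suppose that $\hat x(u)+t\hat x'(u)\in\hat z(u)+\mathbb R\hat z'(u)$ on a nonempty open set of pairs $(u,t)$. The two tangent lines then coincide on an interval. There $\hat z=\hat x+\tau\hat x'$ with $\tau$ real analytic, and $\hat z'=(1+\tau')\hat x'+\tau\hat x''$ is parallel to $\hat x'$. This forces $\tau=0$ and $z=x$.

So for each $z\ne x$, the compatible pairs $(e_1(u),t)$ form a semialgebraic set of dimension at most $1$. As in Theorem 1, the bad configurations in $(\mathbb T\times\mathbb R)^M$ have dimension at most $s+M<2M$. Finally, $\hat x'(u_i)\ne0$ almost surely, so $x$ determines $\delta$. ∎

The entry $x_0$ must be disregarded in the hypothesis, and condition (b) of [1, Theorem 1] needs this amendment as well. On the integer grid, $1+\iota\sin(2\pi u/N)$ and $1+2\iota\sin(2\pi u/N)$ have the same tangent lines, although neither signal is even or odd.

### D. Recovery Bound and Convergence of Algorithm 1

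From now on the entries of $x$ are independent, identically distributed and symmetric. Each is nonzero with probability $s/N$, and $|x_l|\le K$ and $\mathbb E[x_l^2\mid x_l\ne0]=1$. The $u_i$ are independent and uniform on $[0,N]$, and independent of $x$. Put $\bar\eta=\|\eta\|_2/\sqrt M$.

**Theorem 4.** *Given $\gamma,\varepsilon\in(0,1)$ and $K\ge1$, there are positive constants $s_0,r_0,\lambda,c_0,C_0$ with the following property. Suppose that*

$$s_0\le s\le N^{1-\gamma},\qquad M\ge C_0s\log N,\qquad r\le r_0 .$$

*With probability at least $1-\varepsilon$ over $x$ and $u$, the following hold simultaneously for all $\delta\in[-r,r]^M$ and all $\eta\in\mathbb C^M$.*

*(a) Every global minimizer $(z,\tilde\delta)$ of (2) satisfies*

$$\|z-x\|_1\le C_0\sqrt s\,\bar\eta. \tag{5}$$

*(b) For $0<t<1$, Algorithm 1 with $\beta=c_0/\sqrt{sN}$ and $k_0\ge C_0sN\log(N/t)$ returns $z$ with $\|z-x\|_1\le C_0\sqrt s(\bar\eta+t)$.*

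The perturbations may depend on the signal, and they contribute no term to (5). In particular, the noiseless minimizer is $x$.

The order $s\log N$ is necessary for (5), for any decoder and even when $r=0$, by the usual volume argument. Take nonzero entries $\pm1$ and condition on $u$. For large $s$, with probability at least $0.8$, we have $\|Fx\|_2^2\le10sM$ and the support has between $s/2$ and $2s$ points. Noise with $\bar\eta\le\sqrt s/(10C_0)$ can then move $Fx$ into a fixed net of $e^{O(M)}$ points. A given output $z$ is within $\ell_1$ distance $s/10$ of such an $x$ only if $\{l:|z_l|\ge1/2\}$ has at most $3s$ elements and contains $s/4$ support points. This has probability at most $2^{3s}N^{-\gamma s/4}$. So success with probability $1/2$ requires $M=\Omega(s\log N)$.

For the proof, integrals and $L^q$ norms use the uniform probability measure on $[0,N]$. Constants $C$ depend only on $\gamma,\varepsilon,K$. Let $S$ be the support of $x$ and let $X=\operatorname{diag}(2\pi l/N)$. Define

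$$a=Xx/\sqrt s,\qquad p=\hat a,\qquad \sigma=\operatorname{sgn}(x)/\sqrt s,$$

$$\|h\|_*=\|\hat h\|_{L^1}+\frac{\|h\|_1}{\sqrt s},\qquad \Delta(h)=\langle\sigma,h\rangle+\frac{\|h_{S^c}\|_1}{\sqrt s}.$$

Note that $\Delta(h)\le(\|x+h\|_1-\|x\|_1)/\sqrt s$. Since $\hat x'=-\iota\sqrt s\,p$, the function $\mathsf n=\operatorname{sgn}p$ is the unit normal to the curve $\hat x$. Put

$$P(u)=1+|p(u)|+|\hat\sigma(u)|+\max_{|v-u|\le1}|p'(v)|,\qquad G=\{|p|\ge1/B,\ P\le B\},$$

$$H_i=\max_{0\le j\le2}\ \max_{|v-u_i|\le1}|\hat h^{(j)}(v)|,\qquad Z_i=1_G(u_i)\,|\operatorname{Re}(\bar{\mathsf n}\hat h)(u_i)|.$$

A frequency error slides a sample along the curve. The next lemma says that a change of signal must instead raise the $\ell_1$ norm or move the curve in the normal direction.

**Lemma 2.** *There are constants $\kappa\in(0,1]$, $\lambda>0$ and $B\ge1$ such that, if $s_0$ and $C_0$ are large enough, then with probability at least $1-\varepsilon$ every $h\in\mathbb R^N$ satisfies*

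$$2\kappa\|h\|_*\le\Delta(h)+\frac\lambda{2M}\sum_iZ_i,\qquad \frac1M\sum_iH_i\le C\|h\|_*. \tag{6}$$

*Proof of Theorem 4:* Assume (6), write $h=z-x$ and $v_i=u_i+\delta_i$, and require $B^2\sqrt{r_0}\le1/2$.

If $u_i\in G$, then $|\hat x''|\le B^2|\hat x'(u_i)|$ on $I_i$. Hence the component along $\mathsf n(u_i)$ of any chord of $\hat x(I_i)$ is at most $2rB^2$ times the length of the chord. Apply this to

$$\hat x(v)-\hat x(v_i)=(\hat z(v)-y_i)+\eta_i-\hat h(v),$$

and use $|\hat h(v)-\hat h(u_i)|\le rH_i$. We obtain

$$Z_i\le2|\hat z(v)-y_i|+2|\eta_i|+3rB^2H_i\qquad(v\in I_i). \tag{7}$$

This is trivial if $u_i\notin G$. For small $r_0$, (6) and (7) give the first inequality in

$$\kappa\|h\|_*-\lambda\bar\eta\ \le\ J_1(z)-\frac{\|x\|_1}{\sqrt s}\ \le\ C\|h\|_*+\lambda\bar\eta. \tag{8}$$

The second follows from $|\hat z(v_i)-y_i|\le H_i+|\eta_i|$. A minimizer of (2) has $J_1(z)\le J(x,\delta)=\|x\|_1/\sqrt s+\lambda\bar\eta$. This proves (a).

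For (b), put $\rho_i=|y_i^*-y_i|$. We claim that

$$Z_i\le2\rho_i+2|\eta_i|+11rB^2H_i,\qquad \operatorname{Re}(\bar\nu_i\hat h(u_i))\ge\rho_i-3|\eta_i|-5\sqrt rH_i. \tag{9}$$

If $\mathcal A_i$ is an arc, the first inequality follows from (7). If it is a disc and $u_i\in G$, then

$$m_i\le B^2|\hat x'(u_i)|+H_i\le B^2(\sqrt r\,m_i+H_i)+H_i,$$

so $m_i\le4B^2H_i$. Now apply (7) at $v=u_i$, where $|\hat z(u_i)-y_i|\le\rho_i+rm_i$.

For the second inequality, note that $\hat z(v_i)\in\mathcal A_i$ in both cases, since in the disc case $|\hat z'|\le(\sqrt r+r)m_i\le m_i$ on $I_i$. Thus $\psi=\hat z(v_i)-y_i^*$ satisfies $|\psi|\le2(H_i+|\eta_i|)$. For a disc, convexity gives $\operatorname{Re}(\bar\nu_i\psi)\ge0$.

For an arc, write $y_i^*=\hat z(v)$. Optimality of $v$ gives $(v_i-v)\operatorname{Re}(\bar\nu_i\hat z'(v))\ge0$. Moreover,

$$|\psi-(v_i-v)\hat z'(v)|\le rm_i|v_i-v|,\qquad|\psi|\ge(\sqrt r-r)m_i|v_i-v|.$$

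So $\operatorname{Re}(\bar\nu_i\psi)\ge-2\sqrt r|\psi|$ in both cases. The identity $\hat h(v_i)=(y_i^*-y_i)+\psi+\eta_i$ now yields (9).

Combine (6), (9) and $\langle\operatorname{sgn}z,h\rangle\ge\|z\|_1-\|x\|_1$. After decreasing $r_0$, we have for every $z$

$$\langle g,h\rangle\ge\kappa\|h\|_*-4\lambda\bar\eta.$$

Also $\|g\|_2\le(1+\lambda)\sqrt N$. Take $c_0=\kappa/(2+2\lambda)$, and put $h_k=z_k-x$ and $R_k=K\sqrt N(1-\beta^2)^{k/2}$. As long as $\kappa\|h_k\|_*>8\lambda\bar\eta$, we have $\langle g,h_k\rangle\ge\kappa\|h_k\|_2/(2\sqrt s)$, and hence

$$\|h_{k+1}\|_2^2\le\|h_k\|_2^2-2\beta^2R_k\|h_k\|_2+\beta^2R_k^2.$$

The right side is convex in $\|h_k\|_2$, and is at most $R_{k+1}^2$ at both $0$ and $R_k$. So $\|h_k\|_2\le R_k$ by induction. Since $\|h\|_*\le2\sqrt N\|h\|_2$, some iterate satisfies $\|h_k\|_*\le8\lambda\bar\eta/\kappa+t$. By (8), the returned iterate satisfies the same bound up to a constant. ∎

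### E. Proof of Lemma 2

We say that an estimate holds *typically* if it fails with probability at most $\varepsilon/100$ once $s$ is large. We use fewer than $100$ such estimates, mostly obtained from expectations by Markov's inequality. The symbol $o(1)$ means convergence to zero in probability as $s\to\infty$. It is uniform in $N$ and in the vectors quantified over, with the parameters $A,\tau,T$ below held fixed. The constants $C$ do not depend on these parameters.

Define

$$\mathcal B=\{\|h\|_1\le\sqrt s\},\qquad\mathcal K=\{\|h\|_*\le1\}\subset\mathcal B,\qquad\mathcal C=\{b\in\mathbb R^S:\|b\|_\infty\le s^{-1/2}\},$$

$$\Phi(h)=\int|\operatorname{Re}(\bar p\hat h)|,\qquad Q\phi=2p\operatorname{Re}(\bar p\phi),\qquad\Gamma b=\|a\|_2^2b+3\langle a,b\rangle a.$$

For functions, $\langle\phi,\psi\rangle=\operatorname{Re}\int\phi\bar\psi$. Let $\chi(t)=\min\{1,(2-t)_+\}$ and $\varphi_T(\zeta)=\zeta\chi(|\zeta|/T)$. The map $\varphi_T$ is $2$-Lipschitz and bounded by $T$.

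*1) Tools.* Let $q=2/(1-\gamma)$. Bourgain [14] showed that if each of $N$ characters is selected independently with probability at most $N^{2/q-1}$, then the best constant in $\|\hat b\|_{L^q}\le C\|b\|_2$ on the selected set has expectation bounded in terms of $q$. Also, $\|a\|_2^2$ has mean $\frac{\pi^2}3(1-N^{-2})$ and variance $O(1/s)$. So typically

$$|S|\le2s,\qquad1\le\|a\|_2^2\le4,\qquad\|\hat b\|_{L^q}\le C\|b\|_2\quad(b\in\mathbb R^S). \tag{10}$$

On this event, $\Gamma$ and its inverse $\Gamma^{-1}b=\|a\|_2^{-2}\big(b-\frac34\|a\|_2^{-2}\langle a,b\rangle a\big)$ map $\mathcal C$ into $C\mathcal C$.

Call a random vector $c$ *admissible* if each $c_l$ is an odd function of $x_l$, bounded by $\pi K/\sqrt s$. Examples are $\sigma$, the vectors $(X/\pi)^ka$, and their restrictions to fixed index sets. Rosenthal's inequality gives $\mathbb E|\hat c(u)|^k\le C_k$ for all $u$ and $k$.

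Because $s/N\le N^{-\gamma}$, the subgaussian norms of $\sqrt s\,c_l$ and of $1_{l\in S}-s/N$ are at most $C/\sqrt{\log N}$. Talagrand's comparison inequality [15, Section 8.6] bounds the expected supremum of linear forms in independent centred subgaussian variables. The bound is a constant times their largest subgaussian norm times the corresponding Gaussian expectation.

For a fixed set $\mathcal T\subset\mathbb C^N$ and a standard Gaussian vector $\xi$, put

$$w(\mathcal T)=(s\log N)^{-1/2}\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_l\xi_lt_l\Big|.$$

By the Sudakov–Fernique inequality, a contraction fixing the origin increases $w$ by at most a constant factor. We obtain

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_lc_lt_l\Big|\le Cw(\mathcal T), \tag{11}$$

$$\mathbb E\sup_{t\in\mathcal T}\frac1{\sqrt s}\sum_{l\in S}|t_l|\le\frac{\sqrt s}N\sup_{\mathcal T}\|t\|_1+Cw(\mathcal T). \tag{12}$$

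The first term on the right of (12) is at most $\sqrt{s/N}\sup\|t\|_2$.

Fix $W\in L^2$ and a $2$-Lipschitz map $\varphi:\mathbb C\to\mathbb C$ with $\varphi(0)=0$. The set $\{W\hat h:h\in\tau\mathcal B\}$ is the convex hull of $2N$ functions of norm $\tau\sqrt s\|W\|_{L^2}$. The map $W\hat h\mapsto W\varphi(\hat h)$ is $2$-Lipschitz in $L^2$. So Bessel's inequality and Sudakov–Fernique give

$$w\Big(\Big\{\Big(\int e_{\pm l}W\varphi(\hat h)\Big)_l:h\in\tau\mathcal B\Big\}\Big)\le C\tau\|W\|_{L^2}. \tag{13}$$

We use *decoupling* in the following form. Colour the indices independently and uniformly with $m$ colours. A sum over $m$-tuples of distinct indices equals $m^m$ times the expected sum over those tuples whose $j$th index has colour $j$. By Jensen's inequality it suffices to bound the latter sum for each fixed colouring. The colour classes of $x$ are independent. A superscript $(j)$ on a vector denotes its restriction to colour $j$.

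Finally, expand $Q\hat b=|p|^2\hat b+p^2\overline{\hat b}$ and separate the repeated indices. With $\psi_b=\sum_la_lb_le_{2l}$, this gives

$$Q\hat b=\widehat{\Gamma b}+R(b)+D(b), \tag{14}$$

$$R(b)=\sum_{j,k,l\text{ distinct}}a_ja_kb_l(e_{j-k+l}+e_{j+k-l}),\qquad D(b)=\psi_a\overline{\hat b}+\psi_b\bar p-4\sum_la_l^2b_le_l.$$

*2) Estimates for the random signal.*

**Lemma 3.** *For fixed $\tau,T>0$ and fixed large $A$, the following hold typically.*

1. *$\int P^4|\hat h|\le C$ for $h\in\mathcal K$.*
2. *$\|\hat h\|_{L^1}\le C\Phi(h)^{1/3}+C\|h\|_1/\sqrt s$ for $h\in\mathcal K$.*
3. *$|\langle\sigma,h\rangle|\le C\Phi(h)^{1/3}+o(1)$ for $h\in\mathcal K$.*
4. *$\langle Q\hat b,\hat h\rangle=\langle\Gamma b,h\rangle+o(1)$ for $b,h\in\mathcal C$.*
5. *$|\langle Q\hat b,\varphi_T(\hat h)\rangle|\le C\tau+o(1)$ for $b\in\mathcal C$ and $h\in\tau\mathcal B$.*
6. *$\sum_{l\in S}(|h_l|-A/\sqrt s)_+\le CA^{-1/6}\sqrt s$ for $h\in\mathcal K$.*

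*Proof: Part 1.* Let $c$ be admissible and let $W$ be fixed. Decouple the off-diagonal sum $|\hat c|^2-\|c\|_2^2$. Conditionally on colour $2$, apply (11) and (13) with the weight $W\overline{\widehat{c^{(2)}}}$. This gives

$$\mathbb E\sup_{h\in\mathcal B}\Big|\int(|\hat c|^2-\|c\|_2^2)W|\hat h|\Big|\le C\|W\|_{L^2}. \tag{15}$$

Write $[W]=\sup_{h\in\mathcal K}\int|W||\hat h|$. Then $[1]\le1$, and (15) gives $\mathbb E[\hat c^2W]\le C[W]+C\|W\|_{L^2}$. Applying this twice yields $\mathbb E\big[(\widehat{c^{(1)}}\widehat{c^{(2)}})^2\big]\le C$.

The map $W\mapsto[W^2]$ is convex, and the diagonal part of $\hat c^2$ is bounded pointwise by $\|c\|_2^2$. Decoupling therefore gives $\mathbb E[\hat c^4]\le C$. By Taylor's formula,

$$P\le1+|\hat\sigma|+|p|+\sum_{k\ge0}|\widehat{X^{k+1}a}|/k!,$$

so Jensen's inequality gives $\mathbb E[P^4]\le C$. This proves Part 1. By Hölder's inequality it also gives

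$$\int P^2|\operatorname{Re}(\bar p\hat h)|\le C\Phi(h)^{1/3}\qquad(h\in\mathcal K). \tag{16}$$

*Part 2.* Let $\varphi(\zeta)=\bar\zeta^2/|\zeta|$, which is $2$-Lipschitz. Pointwise,

$$2|p||\operatorname{Re}(\bar p\hat h)|\ge\frac{2(\operatorname{Re}\bar p\hat h)^2}{|\hat h|}=|p|^2|\hat h|+\operatorname{Re}\big(p^2\varphi(\hat h)\big).$$

Typically $|\int p^2\varphi(\hat h)|\le C$ on $\mathcal B$. Indeed, the off-diagonal part is treated as in (15), and the diagonal part is at most $\|\psi_a\|_{L^2}\|h\|_2\le C$. By (15) and homogeneity, the right side of the display therefore has integral at least $\|a\|_2^2\|\hat h\|_{L^1}-C\|h\|_1/\sqrt s$. Now use (10) and (16).

*Part 3.* Fix an even integer $k>\max\{3,2/\gamma\}$. Let $U$ be a fixed sequence supported in $[-2N,2N]$, and let $c$ be admissible or the reflection of an admissible vector. Rosenthal's inequality, summed over the coordinates, gives

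$$\mathbb E\|c*U\|_k^k\le C\big(N^{1-k/2}\|U\|_2^k+s^{1-k/2}\|U\|_k^k\big). \tag{17}$$

Apply this three times, starting from a unit impulse. The intermediate $\ell_2$ norms have bounded moments, by Parseval's identity and $\mathbb E|\hat c(u)|^k\le C$. So a convolution of three independent such vectors satisfies

$$\mathbb E\|\cdot\|_k^k\le C(N^{1-k/2}+s^{3-3k/2})=o(s^{-k/2}).$$

By decoupling, all Fourier coefficients of $R(c)$ are uniformly $o(1)/\sqrt s$.

The same holds for $D(c)$. Its terms with equal indices have coefficients $O(s^{-3/2})$. For the other terms, decouple and apply (17) to the coefficient sequence $U$ of a colour class of $\psi_a$ or $\psi_c$, for which $\mathbb E\|U\|_2^k\le C$ and $\mathbb E\|U\|_k^k\le Cs^{1-k}$.

The vector $b=\Gamma^{-1}\sigma$ is a combination of $\sigma$ and $a$ with bounded coefficients. So (14) gives $\langle\sigma,h\rangle=\langle Q\hat b,\hat h\rangle+o(1)$ on $\mathcal B$. Since $|\hat b|\le CP$, the claim follows from (16).

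*Part 4.* The sum $\langle R(b)+D(b),\hat h\rangle$ has terms of size $O(s^{-2})$, indexed by quadruples in $S$. Its terms with a repeated index correspond, boundedly many to one, to solutions of $j+l=2k$ in $S$. The expected number of these solutions is at most $s+s^3/N=o(s^2)$.

Decouple the remaining terms with four colours, and condition on the first three. Let $W$ be the product of the two factors coming from $p$. We may restrict to the event that the first and third bounds in (10) hold for the part of $S$ with colour $3$. This event contains (10) and is independent of colour $4$.

The supremum over $b^{(3)}$ is attained at one of at most $4^s$ vertices of a cube. At each vertex $\|W\widehat{b^{(3)}}\|_{L^2}\le C\|W\|_{L^m}$, where $1/m+1/q=1/2$. Apply (12), in colour $4$, to the Fourier coefficients of these finitely many functions. The conditional expectation of the supremum is at most

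$$C\|W\|_{L^m}\big(\sqrt{s/N}+1/\sqrt{\log N}\big).$$

The term containing $\overline{\widehat{b^{(3)}}}$ is treated identically, and $\mathbb E\|W\|_{L^m}\le C$.

*Part 5.* For fixed $W$, (12) and (13) give

$$\mathbb E\sup_{b\in\mathcal C,\ h\in\tau\mathcal B}|\langle W\hat b,\varphi_T(\hat h)\rangle|\le\big(T\sqrt{s/N}+C\tau\big)\|W\|_{L^2},$$

and likewise with $\overline{\hat b}$ in place of $\hat b$. The case $W=1$ handles $\widehat{\Gamma b}$ in (14). Decoupling handles $R(b)$. Finally, $\|D(b)\|_{L^1}\le C/\sqrt s$ by (10), so $D(b)$ contributes at most $CT/\sqrt s$.

*Part 6.* We first show that the Euclidean covering numbers of $\mathcal K$ satisfy

$$\log\mathcal N(\mathcal K,\rho)\le Cs\rho^{-3}\log N\qquad(\rho\ge C). \tag{18}$$

Let $h\in\mathcal K$, $t\ge1$ and $m=\lceil st^{-3/2}\rceil$. Let $f$ be the average of $m$ independent random vectors with mean $h$, each equal to zero or to $\pm\sqrt s$ times a coordinate vector. Then $E=\hat f-\hat h$ satisfies $\mathbb E|E|^2\le t^{3/2}$ and $\mathbb E|E|^4\le Ct^3$ pointwise.

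Approximate $\hat h$ by $\hat f\,1_{|\hat f|>2t}$. Where $|\hat h|\le t$, the squared error is at most $t|\hat h|+|E|^4/t^2$. The remaining set has measure at most $1/t$, and there the error is at most $2t+|E|$. The expected squared $L^2$ error is thus at most $Ct$, and there are at most $(2N+1)^m$ approximants.

On $\mathcal K$ we have $\|h\|_2^2\le\|h\|_1\|\hat h\|_{L^1}\le\sqrt s$. So only $\rho\le s^{1/4}$ matters, and taking $t$ proportional to $\rho^2$ proves (18).

Let $\mathcal T$ be the image of $\mathcal K$ under the contraction $h\mapsto((|h_l|-A/\sqrt s)_+)_l$. Its elements have at most $s/A$ nonzero entries. Hence two of them at Euclidean distance at most $\rho$ differ by at most $\rho\sqrt{2s/A}$ in $\ell_1$. Dudley's chaining bound, stopped at scale $\rho=A^{1/3}$, gives

$$w(\mathcal T)\le C\rho A^{-1/2}+C\int_{\rho/4}^\infty t^{-3/2}\,dt\le CA^{-1/6}.$$

Now apply (12), whose first term is at most $s/N$. ∎

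*3) Combining the estimates.* We claim that, for some constant $\theta>0$,

$$\theta\|h\|_*\le\Phi(h)+\|h_{S^c}\|_1/\sqrt s\qquad(h\in\mathbb R^N). \tag{19}$$

We choose $A$, then $\tau$, then $T$, then $\theta$, and finally $s_0$. Let $\tau=2CA^{-1/6}$ with the constant of Part 6, and let $\theta\le\tau/2$. Suppose that $h$ violates (19) and that $\|h\|_*=1$.

Let $h^0$ be $h_S$ with its entries clipped to magnitude $A/\sqrt s$, and let $h^1=h-h^0$. Then

$$h^0\in A\mathcal C,\qquad\|h^0\|_2\le\sqrt A,\qquad h^1\in\tau\mathcal B,\qquad\|\widehat{h^1}\|_{L^1}\le2\sqrt A.$$

Put $b=\Gamma^{-1}(\operatorname{sgn}(h^0)/\sqrt s)\in C\mathcal C$ and $\chi_1=\chi(|\widehat{h^1}|/T)$. Pair $Q\hat b$ with the identity

$$\widehat{h^0}=(1-\chi_1)\widehat{h^0}-\varphi_T(\widehat{h^1})+\chi_1\hat h.$$

By Part 4, the left side gives $\|h^0\|_1/\sqrt s+o(1)$. Fix $q_1\in(2,q)$. By (10) and Hölder's inequality, $p\hat b$ and $Q\hat b$ typically have $L^{q_1}$ norm at most $C$, uniformly over $b\in C\mathcal C$. The three terms on the right are bounded as follows.

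- The function $1-\chi_1$ vanishes outside a set of measure $2\sqrt A/T$. So the first term is at most $C\sqrt A\,(2\sqrt A/T)^{1/2-1/q_1}$, which is below $\tau$ for large $T$.
- The second term is at most $C\tau+o(1)$, by Part 5.
- The third term equals $2\int\operatorname{Re}(\bar p\hat b)\,\chi_1\operatorname{Re}(\bar p\hat h)$. The function $\chi_1\operatorname{Re}(\bar p\hat h)$ has $L^1$ norm at most $\theta$. Its $L^2$ norm is at most $\|p\widehat{h^0}\|_{L^2}+T\|p\|_{L^2}\le C(\sqrt A+T)$. Interpolating to the exponent conjugate to $q_1$ shows that the term is below $\tau$ for small $\theta$.

Hence $\|h\|_1\le C\tau\sqrt s$. Part 2 now gives $1=\|h\|_*\le C\tau+C\theta^{1/3}$, which is false for large $A$. This proves (19).

For $\|h\|_*=1$, (19) and Part 3 give $\theta\le\Delta(h)+\Phi(h)+C\Phi(h)^{1/3}+o(1)$. By Young's inequality and homogeneity, there is a constant $C_1$ with

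$$\tfrac\theta2\|h\|_*\le\Delta(h)+C_1\Phi(h)\qquad(h\in\mathbb R^N).$$

Outside $G$ we have $|p|\le P^2/B$. By Part 1, the complement of $G$ contributes at most $C\|h\|_*/B$ to $\Phi(h)$. For a large constant $B$ we conclude that

$$\tfrac\theta4\|h\|_*\le\Delta(h)+C_1B\int_G|\operatorname{Re}(\bar{\mathsf n}\hat h)|. \tag{20}$$

*4) Sampling the frequencies.* Condition on $x$. Let $Y_1,\dots,Y_M$ be independent copies of a real vector $Y$ with $\|Y\|_\infty\le1$. Symmetrization and the contraction principle give

$$\mathbb E\sup_{h\in\mathcal B}\Big|\frac1M\sum_i|\langle Y_i,h\rangle|-\mathbb E|\langle Y,h\rangle|\Big|\le4\sqrt{\frac{2s\log2N}M}.$$

Take $Y=(1_G(u)\operatorname{Re}(\bar{\mathsf n}e_l)(u))_l$. For large $C_0$, (20) then yields the first inequality in (6), with $\kappa=\theta/16$ and $\lambda=2C_1B$.

Taking for $Y$ the real and imaginary parts of $(e_l(u))_l$ gives, typically, $\frac1M\sum_i|\hat h(u_i)|\le2\|h\|_*$ for all $h$. Bernstein's inequality in $L^1$ gives $\|X^kh\|_*\le\pi^k\|h\|_*$. By Taylor's formula,

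$$H_i\le\sum_{j=0}^2\sum_{k\ge0}|\widehat{X^{j+k}h}(u_i)|/k!.$$

Averaging over $i$ proves the second inequality in (6). ∎

## V. Conclusions and Discussion

A separate unknown error in every frequency need not raise the order of the number of measurements. In the exact model, $s+1$ measurements identify an unfolded sparse signal, up to rescaling. For a random sparse signal, $O(s\log N)$ measurements give stable recovery by an explicit algorithm.

The results have limits. For a signal with no sparsity, Theorem 1 uses $N+1$ measurements, one more than the linearized statement of [1]. Theorem 2(b) does not exclude that a sparsity prior identifies some folded signals. Theorem 4 concerns random signals in the canonical basis, and we have not made its constant $r_0$ explicit. Whether it holds for the values $r=0.5$ and $r=1$ used in the experiments of [1] remains open, as does its extension to two-dimensional sampling.
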